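\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Qbb}{\mathbb Q}
\newcommand{\calL}{\mathcal L}
\newcommand{\calC}{\mathcal C}
\newcommand{\calN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ev}{\mathsf e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Eyring--Kramers Law\\
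for the Third-Order Langevin Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Eyring--Kramers law of Wang and
Zhu for the third-order Langevin diffusion in a double-well potential.  The
Poisson equation for the mean transition time is integrated against a
truncated error function.  The adjoint generator turns this test function into
a source and a sink of equal, explicit mass on the two sides of the saddle.
Explicit Lyapunov functions and a Girsanov comparison with an
Ornstein--Uhlenbeck process then identify the mean transition time at the
source and at the sink.  The argument needs no capacity, Harnack inequality,
Malliavin calculus or hypoelliptic regularity, and it dispenses with two of the
original growth conditions.
\end{abstract}

\noindent\textbf{Keywords:} Eyring--Kramers law; third-order Langevin
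diffusion; metastability; Poisson equation; Lyapunov function.

\tableofcontents

\section{Introduction}

Langevin diffusions are used to sample from a density proportional to
$e^{-U/\eps}$ on $\R^d$ and, when the temperature $\eps$ is small, to search
for minimizers of $U$.  If $U$ has several wells, their efficiency is limited
by the time needed to pass from one well to another.  An Eyring--Kramers law
gives the mean of this time up to a factor $1+o(1)$.

For the \textit{overdamped Langevin diffusion}, the law was proved by Bovier,
Eckhoff, Gayrard and Klein \cite{BEGK04}, who wrote the mean transition time as
a mass divided by a capacity.  This method was carried over to non-reversible
elliptic diffusions in \cite{LMS19,LS22a}, and recently to non-Gibbsian ones in
\cite{Nec26}.  With degenerate noise, even the definition of the capacity is
delicate.  Lee, Ramil and Seo \cite{LRS26} overcame this for the
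\textit{underdamped Langevin diffusion} by working with a weak equilibrium
measure.  The related problem of small eigenvalues is treated, for a large
class of degenerate operators, by Bony, Le~Peutrec and Michel \cite{BLM25}.

Our subject is the \textit{third-order Langevin diffusion} of \cite{MMW21},
\begin{equation}\label{eq:sde}
\begin{cases}
d\theta_t=p_t\,dt,\\
dp_t=-L^{-1}\nabla U(\theta_t)\,dt+\gamma r_t\,dt,\\
dr_t=-\gamma p_t\,dt-\gamma r_t\,dt+\sqrt{2\gamma\eps/L}\,dB_t,
\end{cases}
\end{equation}
with parameters $L,\gamma>0$ and a standard Brownian motion $B$ in $\R^d$.
Wang and Zhu \cite[Theorem~2.7]{WZ26} proved the Eyring--Kramers law for
\eqref{eq:sde}, and theirs is the only earlier proof we know.  It follows the
plan of \cite{LRS26}, takes more than sixty pages, and rests on a companion
paper \cite{HLWZ26} in which the weak capacity is constructed.  We prove the
same theorem directly.

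\subsubsection*{Reduction strategy}
Let $x_m$ and $x_s$ be the two stable equilibria, and let $u(z)$ be the mean
time to reach a small ball around $x_s$ from $z$.  Write $\calL$ for the
generator and $\calL^*$ for its formal adjoint with respect to the Gibbs
measure $\pi_\eps$.  Outside the target ball, $\calL u=-1$ in the sense of
distributions, so
\[
\int f\,d\pi_\eps=\int u\,(-\calL^*f)\,d\pi_\eps
\]
for test functions $f$ supported there.  We choose $f$ to be a smoothed
indicator of the starting well for which
\[
(-\calL^*f)\,\pi_\eps\approx J\,(\nu^+-\nu^-)
\]
in total variation.  Here $J$ is an explicit flux, and $\nu^\pm$ are
probability measures located at a large multiple of $\sqrt\eps$ from the
saddle, one on each side.  From $\nu^+$ the process falls back to $x_m$ with
high probability, so the $\nu^+$-average of $u$ is close to $u(x_m)$.  From
$\nu^-$ it falls to the target, so the $\nu^-$-average is negligible.  Hence
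$u(x_m)\approx J^{-1}\int f\,d\pi_\eps$, which is the Eyring--Kramers law.

This is a form of the flux-over-population method of Kramers \cite{Kra40}; see
\cite{MS77,RSH99} for its relation to mean passage times.  The closest rigorous
arguments are those of Rezakhanlou and Seo \cite{RS23} and Lee and Seo
\cite{LS22b} for elliptic diffusions.  They show that the solution of a Poisson
or resolvent equation is nearly constant on each well, and find the constants
with a test function.  Truncated error functions like ours serve as quasimodes
in \cite{LM20,BLM25}.

\subsubsection*{Contributions}
The theorem is due to Wang and Zhu.  Our contribution is the proof, which
simplifies theirs in three places.
\begin{itemize}
\item The weak-capacity theory of \cite{HLWZ26} is replaced by the interior
Poisson identity (Proposition~\ref{prop:poisson}).  The boundary of the target
ball, with its characteristic points, never has to be analyzed.
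\item The saddle boxes, side layers and surface currents of
\cite[Appendices~B--C]{WZ26} are replaced by one globally defined test function
and dominated convergence (Proposition~\ref{prop:flux}).
\item The uniform Harnack inequality, Malliavin estimates and time reversal of
\cite[Appendix~D]{WZ26} are replaced by a Lyapunov estimate and a Girsanov
estimate (Lemmas~\ref{lem:return} and~\ref{lem:mixing}).
\end{itemize}
Only textbook results are quoted: It\^o calculus, Girsanov's theorem, the
backward Kolmogorov equation, the Morse lemma, Laplace's method, and the Kalman
and Routh--Hurwitz criteria.

\subsubsection*{Technical novelty relative to the elliptic case}
Without ellipticity, the difficulty is to show that $u$ is nearly constant on
each well, up to distance of order $\sqrt\eps$ from the saddle.  Two
observations make this elementary.  First, a shear of the variable $r$ moves
the whole nonlinearity into the equation that carries the noise, so that
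Girsanov's theorem applies.  Second, a modified energy decreases strictly along
the noiseless flow, while its sublevel sets can still be read off from those of
$U$.

The Lyapunov functions draw on known ideas.  Cross terms are standard in the
study of kinetic equations \cite{MSH02,Vil09}.  The use of the growth condition
\eqref{eq:G2} to absorb $r\cdot\nabla U$ comes from \cite{HLWZ26}.  An
$\eps$-dependent correction of the energy near saddle points was used in the
reversible case by Menz and Schlichting \cite{MS14}.

\subsubsection*{Organization}
Section~\ref{sec:setting} states the theorem and proves the Poisson identity.
Section~\ref{sec:saddle} computes the flux.  Section~\ref{sec:wells} treats the
wells and completes the proof, and Section~\ref{sec:conclusion} contains closing
remarks.  The Lyapunov and Girsanov estimates are proved in
Appendices~\ref{app:lyapunov} and~\ref{app:girsanov}.

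\section{Setting, Main Result, and Poisson Identity}\label{sec:setting}

\subsection{Assumptions}

\begin{assumption}[Double well]\label{ass:well}
The function $U\in C^\infty(\R^d)$ is Morse and has exactly two local minima,
$m$ and $s$.  There is a critical point $\sigma$ of index one such that
\[
U(\sigma)=\inf_\omega\max_{t\in[0,1]}U(\omega(t))>\max\{U(m),U(s)\},
\]
where $\omega$ ranges over continuous paths from $m$ to $s$.  For
$i\in\{m,s\}$, let $\Omega_i$ be the component of $\{U<U(\sigma)\}$ that
contains $i$.  The critical points of $U$ in $\overline{\Omega_i}$ are exactly
$i$ and $\sigma$.
\end{assumption}

\begin{assumption}[Growth]\label{ass:growth}
We have $U\ge0$ and, for some $c_0,R_0>0$,
\begin{gather}
\theta\cdot\nabla U(\theta)\ge c_0\bigl(|\theta|^2+U(\theta)\bigr)
\quad\text{for }|\theta|\ge R_0,\label{eq:G1}\\
\frac{|\nabla U(\theta)|^2}{(1+U(\theta))(1+\theta\cdot\nabla U(\theta))}
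\longrightarrow0\quad\text{as }|\theta|\to\infty.\label{eq:G2}
\end{gather}
\end{assumption}

\begin{remark}[Comparison of hypotheses]
These conditions are contained in \cite[Assumptions~2.1 and~2.2]{WZ26}.  That
paper also requires polynomial growth of all derivatives of $U$ and a one-sided
bound on $\Delta U$; we need neither.  As there, the well depths may be in
either order, and $U$ may have further critical points above the level
$U(\sigma)$.
\end{remark}

\subsection{Notation and Conventions}

We write $z=(\theta,p,r)\in\R^{3d}$ and $Z_t=(\theta_t,p_t,r_t)$, and set
\[
x_m=(m,0,0),\qquad x_s=(s,0,0),\qquad z_\sigma=(\sigma,0,0).
\]
The Hessians of $U$ at $m,s,\sigma$ are $H_m,H_s,H_\sigma$, and
$-\lambda_\sigma$ is the negative eigenvalue of $H_\sigma$.  The target is the
open ball $S_\eps=B(x_s,\eps)$, and
\[
\tau=\inf\{t\ge0:Z_t\in S_\eps\},\qquad u(z)=\E_z[\tau].
\]
The total variation norm of a signed measure is $\|\cdot\|$.  Throughout,
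$\eps$ is sufficiently small and $o(\cdot)$ refers to $\eps\downarrow0$ with
all other parameters fixed.  The positive constants $c,C$ may vary between
occurrences but do not depend on $\eps$.

\subsection{Main Result}

\begin{theorem}[Eyring--Kramers law]\label{thm:EK}
Let Assumptions~\ref{ass:well} and~\ref{ass:growth} hold, and let $\mu_\sigma$
be the unique positive root of
\[
\mu^3+\gamma\mu^2+\Bigl(\gamma^2-\frac{\lambda_\sigma}{L}\Bigr)\mu
-\frac{\gamma\lambda_\sigma}{L}=0.
\]
Then $\E_{x_m}[\tau]=[1+o(1)]\,\Theta_\eps$ as $\eps\downarrow0$, where
\[
\Theta_\eps=\frac{2\pi}{\mu_\sigma}\sqrt{\frac{-\det H_\sigma}{\det H_m}}\,
\exp\Bigl(\frac{U(\sigma)-U(m)}{\eps}\Bigr).
\]
\end{theorem}

The proof is completed in Subsection~\ref{sec:proof}.  We first remove the
parameters.  The process
$(\theta_{t/\gamma},\gamma^{-1}p_{t/\gamma},\gamma^{-1}r_{t/\gamma})$ solves
\eqref{eq:sde} with $L=\gamma=1$ and with $U$ and $\eps$ both divided by
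$L\gamma^2$.  This preserves the assumptions, divides $\mu_\sigma$ by $\gamma$,
multiplies $\tau$ and $\Theta_\eps$ by $\gamma$, and turns the target into an
ellipsoid.  \emph{From now on $L=\gamma=1$, and $S_\eps$ is any open set with}
\[
B(x_s,c\eps)\subset S_\eps\subset B(x_s,C\eps).
\]
The energy, the unnormalized Gibbs measure and the generator are then
\begin{gather*}
H(z)=U(\theta)+\tfrac12|p|^2+\tfrac12|r|^2,\qquad
\pi_\eps(dz)=e^{-H(z)/\eps}\,dz,\\
\calL=p\cdot\nabla_\theta+(r-\nabla U)\cdot\nabla_p-(p+r)\cdot\nabla_r
+\eps\Delta_r.
\end{gather*}
Integration by parts shows that the formal adjoint $\calL^*$ in
$L^2(\pi_\eps)$ is obtained from $\calL$ by the change of variable
$p\mapsto-p$.

Integrating \eqref{eq:G1} along rays gives $|z|^2\le C(1+H(z))$.  Since
$\calL H=d\eps-|r|^2\le d\eps$, the process does not explode.  By
\eqref{eq:G1} and the Morse property, the set $\calC$ of critical points of $H$
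is finite.  We put $\calC'=\calC\setminus\{x_m,x_s\}$.

\subsection{The Poisson Identity}

The following standard fact is proved here to make clear that it requires no
regularity of $u$.  Its hypothesis is checked in Proposition~\ref{prop:flat}.

\begin{proposition}[Poisson identity]\label{prop:poisson}
Fix $\eps$ and suppose that $u$ is locally bounded.  For every
$f\in C_c^\infty(\R^{3d}\setminus\overline{S_\eps})$,
\begin{equation}\label{eq:poisson}
\int f\,d\pi_\eps=\int u\,(-\calL^*f)\,d\pi_\eps.
\end{equation}
\end{proposition}

\begin{proof}
Take a bounded open set $O\supset\supp f$ whose closure misses
$\overline{S_\eps}$.  Multiply the drift by a smooth compactly supported cutoff
equal to one on $O$, and let $P_t$ be the semigroup of the modified equation.
For $v\in C_c^\infty$, the function $P_tv$ is smooth and solves the backward
Kolmogorov equation, so
\[
\int f\,(P_tv-v)\,d\pi_\eps
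=\int_0^t\!\!\int(\calL^*f)\,P_{t'}v\,d\pi_\eps\,dt'.
\]
Both sides are integrals of $v$ against finite signed measures.  The identity
therefore holds for every bounded Borel function, in particular for
$v=u\one_{\overline O}$.

Let $\varsigma$ be the exit time from $O$.  To leave $O$ from $\supp f$ in a
short time, the Brownian motion must move a fixed distance.  Hence
$\Pbb_z(\varsigma\le t)=O(t^2)$ as $t\downarrow0$, uniformly on $\supp f$.  On
this set the strong Markov property gives
\[
v(z)=\E_z\bigl[t\wedge\varsigma+u(Z_{t\wedge\varsigma})\bigr]
=t+P_tv(z)+O(t^2).
\]
Insert this in the preceding identity, divide by $t$, and let $t\downarrow0$.
\end{proof}

\section{Saddle Flux Asymptotic}\label{sec:saddle}

\subsection{Linear Coordinates at a Saddle}

Let $w=(\bar\theta,0,0)\in\calC'$.  Choose a unit vector $\ev$ and $\lambda>0$
with $\nabla^2U(\bar\theta)\ev=-\lambda\ev$, and define $\mu>0$ by
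\begin{equation}\label{eq:cubic}
(1+\mu)\lambda=\mu(1+\mu+\mu^2).
\end{equation}
There is exactly one solution, because $\mu^2+\mu/(1+\mu)$ increases from $0$
to $\infty$.  For $w=z_\sigma$ it is $\mu_\sigma$.  Set
\[
\ell_w^\pm(z)=\sqrt\mu\;\ev\cdot
\bigl((1+\mu+\mu^2)(\theta-\bar\theta)\pm(1+\mu)p+r\bigr).
\]
Up to a factor, $\ell_{z_\sigma}^+$ is the unstable coordinate of \cite{WZ26}.

\begin{lemma}[One-dimensional reduction]\label{lem:oneD}
Let $\varphi\in C^2(\R)$ and $q=\ell_w^+(z)/\sqrt\eps$.  For $z$ in a bounded
set,
\[
\calL[\varphi(q)]=\mu\bigl(\varphi''(q)+q\varphi'(q)\bigr)
+O\bigl(\eps^{-1/2}|z-w|^2\,|\varphi'(q)|\bigr).
\]
The same holds with $\calL^*$ and $\ell_w^-$ in place of $\calL$ and
$\ell_w^+$.
\end{lemma}

\begin{proof}
We have
$-\ev\cdot\nabla U(\theta)=\lambda\,\ev\cdot(\theta-\bar\theta)+O(|z-w|^2)$.
By \eqref{eq:cubic},
\[
\calL\ell_w^+=\sqrt\mu\;\ev\cdot
\bigl(-(1+\mu)\nabla U+(\mu+\mu^2)p+\mu r\bigr)=\mu\ell_w^++O(|z-w|^2).
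\]
Since $|\nabla_r\ell_w^+|^2=\mu$, the chain rule gives the first claim.  The
change $p\mapsto-p$ gives the second.
\end{proof}

At $z_\sigma$, the same coordinate also diagonalizes the energy.

\begin{lemma}[Normal form]\label{lem:normal}
There is a linear map $\mathsf X:\R\times\R^{3d-1}\to\R^{3d}$ with
$|\det\mathsf X|=(-\det H_\sigma)^{-1/2}$ such that, for
$z=z_\sigma+\mathsf X(q,\xi)$ near $z_\sigma$,
\begin{equation}\label{eq:normal}
\ell_{z_\sigma}^-(z)=q,\qquad
H(z)=U(\sigma)+\tfrac12\bigl(|\xi|^2-q^2\bigr)+O\bigl(|q|^3+|\xi|^3\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathsf H=\nabla^2H(z_\sigma)=\operatorname{diag}(H_\sigma,I,I)$ and
$v=\mu^{-1/2}\bigl((1+\mu)\ev,\ \mu(1+\mu)\ev,\ -\mu\ev\bigr)$.  By
\eqref{eq:cubic}, $\nabla\ell_{z_\sigma}^-=-\mathsf Hv$, and therefore
\[
-v\cdot\mathsf Hv=v\cdot\nabla\ell_{z_\sigma}^-
=(1+\mu)(1+\mu+\mu^2)-\mu(1+\mu)^2-\mu=1.
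\]
As $\mathsf H$ is non-degenerate of index one, it is positive definite on the
$\mathsf H$-orthogonal complement of $v$.  Let $(v_j)$ be an
$\mathsf H$-orthonormal basis of this complement, and put
$\mathsf X(q,\xi)=qv+\sum_j\xi_jv_j$.  Then $\ell_{z_\sigma}^-=q$ and
$\mathsf X^\top\mathsf H\mathsf X=\operatorname{diag}(-1,1,\dots,1)$, which
gives the expansion and the determinant.
\end{proof}

Next we extend $\ell_{z_\sigma}^-$ to a function that separates the two wells.
Define the compact sets
\[
W_i=\{z:H(z)\le U(\sigma),\ \theta\in\overline{\Omega_i}\},\qquad i\in\{m,s\}.
\]

\begin{lemma}[Separating function]\label{lem:separate}
We have $\{H\le U(\sigma)\}=W_m\cup W_s$.  For a suitable choice of the sign of
$\ev$, there is $\ell\in C^\infty(\R^{3d})$ that equals $\ell_{z_\sigma}^-$
near $z_\sigma$, is positive on $W_m\setminus\{z_\sigma\}$, and is negative on
$W_s\setminus\{z_\sigma\}$.
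\end{lemma}

\begin{proof}
Each component of the bounded set $\{U<U(\sigma)\}$ contains a local minimum,
so this set is $\Omega_m\cup\Omega_s$.  The two components are distinct by the
minimax formula for $U(\sigma)$.  A point at level $U(\sigma)$ is not a local
minimum, so it lies in $\overline{\Omega_m}\cup\overline{\Omega_s}$.  If it
lies in both closures, it is critical, because a regular point has a
neighborhood in which $\{U<U(\sigma)\}$ is connected.  It is then $\sigma$.
Thus $\{H\le U(\sigma)\}=W_m\cup W_s$ and $W_m\cap W_s=\{z_\sigma\}$.

By the Morse lemma, $z_\sigma$ has arbitrarily small open neighborhoods $O$
such that $O\cap\{H\le U(\sigma)\}\setminus\{z_\sigma\}$ has exactly two
components.  Both $W_m$ and $W_s$ meet this set, so each contains one
component.  If $O$ is small, \eqref{eq:normal} shows that $\ell_{z_\sigma}^-$
does not vanish on this set and takes both signs.  Choose the sign of $\ev$ so
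that it is positive on the component in $W_m$.  Let
$\chi_0\in C_c^\infty(O;[0,1])$ equal one near $z_\sigma$.  Let $\ell_0$ be a
smooth function equal to $1$ and $-1$, respectively, on the disjoint compact
sets $W_m\cap\supp(1-\chi_0)$ and $W_s\cap\supp(1-\chi_0)$.  Then
$\ell=\chi_0\ell_{z_\sigma}^-+(1-\chi_0)\ell_0$ has the required properties.
\end{proof}

\subsection{Test Function, Source, and Sink}

Fix an even function $\zeta\in C^\infty(\R)$ that equals one on $[-1,1]$,
vanishes outside $[-2,2]$, and is non-increasing on $[0,\infty)$.  Fix also
$\chi\in C_c^\infty(\R^{3d};[0,1])$ equal to one on a neighborhood of
$\{H\le U(\sigma)\}$.  For $k\ge1$ put
\[
I_k=\int_\R\zeta(y/k)e^{-y^2/2}\,dy,\qquad
\varphi_k(q)=\frac1{I_k}\int_{-\infty}^q\zeta(y/k)e^{-y^2/2}\,dy,\qquad
f=\chi\,\varphi_k\Bigl(\frac{\ell}{\sqrt\eps}\Bigr).
\]
Then $I_k\to\sqrt{2\pi}$ as $k\to\infty$.  For fixed $k$ and small $\eps$, the
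test function $f$ equals one on a fixed neighborhood of $x_m$ and vanishes on a
fixed neighborhood of $x_s$.

Let $\mathbf q$ be a random variable with density $-k^{-1}\zeta'(q/k)$ on
$[k,2k]$, and let $\boldsymbol\xi$ be an independent standard Gaussian vector
in $\R^{3d-1}$.  The \emph{source} $\nu^+$ and the \emph{sink} $\nu^-$ are the
laws of $z_\sigma+\sqrt\eps\,\mathsf X(\pm\mathbf q,\boldsymbol\xi)$.

\begin{proposition}[Flux through the saddle]\label{prop:flux}
For fixed $k$, as $\eps\downarrow0$,
\[
\bigl\|J^{-1}(-\calL^*f)\,\pi_\eps-(\nu^+-\nu^-)\bigr\|\longrightarrow0,
\qquad\text{where}\quad
J=\frac{\mu_\sigma}{\sqrt{2\pi}\,I_k}\,
\frac{(2\pi\eps)^{3d/2}}{\sqrt{-\det H_\sigma}}\,e^{-U(\sigma)/\eps}.
\]
\end{proposition}

\begin{proof}
Fix an open neighborhood $\calN$ of $z_\sigma$ on which $\chi=1$,
$\ell=\ell_{z_\sigma}^-$ and, in the coordinates of Lemma~\ref{lem:normal},
$H-U(\sigma)\ge\frac14|\xi|^2-q^2$.

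\emph{Step 1 (away from the saddle).}  The function $\calL^*f$ is
$O(\eps^{-1/2})$, and it vanishes outside
$\supp\nabla\chi\cup(\supp\chi\cap\{|\ell|\le2k\sqrt\eps\})$.  We have
$H>U(\sigma)$ on $\supp\nabla\chi$ and, by Lemma~\ref{lem:separate}, on
$\{\ell=0\}\setminus\calN$.  By compactness, $H\ge U(\sigma)+c$ on
$\supp(\calL^*f)\setminus\calN$ for small $\eps$.  Hence
$\int_{\calN^c}|\calL^*f|\,d\pi_\eps=o(J)$.

\emph{Step 2 (near the saddle).}  In $\calN$ write
$z=z_\sigma+\sqrt\eps\,\mathsf X(q,\xi)$, so that $f=\varphi_k(q)$.  By
Lemma~\ref{lem:oneD},
\[
\calL^*f=\frac{\mu_\sigma}{kI_k}\,\zeta'(q/k)\,e^{-q^2/2}
+O\bigl(\sqrt\eps\,(q^2+|\xi|^2)\bigr)\one_{\{|q|\le2k\}}.
\]
By Lemma~\ref{lem:normal},
$dz=\eps^{3d/2}(-\det H_\sigma)^{-1/2}\,dq\,d\xi$ and
$e^{-(H-U(\sigma))/\eps}\to e^{q^2/2-|\xi|^2/2}$.  The two exponentials in $q$
cancel.  In the variables $(q,\xi)$, the density of
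$J^{-1}\one_\calN(-\calL^*f)\pi_\eps$ therefore converges pointwise to
\[
-k^{-1}\zeta'(q/k)\,(2\pi)^{-(3d-1)/2}e^{-|\xi|^2/2},
\]
which is the density of $\nu^+-\nu^-$.  It is dominated by
$C_k(1+|\xi|^2)e^{-|\xi|^2/4}\one_{\{|q|\le2k\}}$, so it converges in $L^1$.
\end{proof}

\section{Well Estimates and Proof of the Main Theorem}\label{sec:wells}

\subsection{Mass of the Starting Well}

\begin{proposition}[Mass asymptotic]\label{prop:mass}
For fixed $k$,
\[
\int f\,d\pi_\eps
=[1+o(1)]\frac{(2\pi\eps)^{3d/2}}{\sqrt{\det H_m}}\,e^{-U(m)/\eps}
=[1+o(1)]\,\frac{I_k}{\sqrt{2\pi}}\,J\,\Theta_\eps.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:separate}, there is $\delta>0$ with $\ell<-\delta$ on the
compact, possibly empty, set $W_s\cap\{H\le U(m)\}$.  For small $\eps$, $f$ is
supported in the fixed compact set $\supp\chi\cap\{\ell\ge-\delta\}$.  A point
of this set with $H\le U(m)$ belongs to $W_m$.  It thus equals $x_m$, because
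$m$ is the only minimizer of $U$ on $\overline{\Omega_m}$.  Since $0\le f\le1$
and $f=1$ near $x_m$, Laplace's method gives the first equality.  The second
follows from the definitions of $J$ and $\Theta_\eps$.
\end{proof}

\subsection{Flatness up to the Saddle}

The energy $H$ is dissipated only through $r$.  To obtain dissipation in all
variables, we use, for $0\le\eta\le\frac12$, the modified energy
\begin{equation}\label{eq:F}
F(z)=F_\eta(z)=U(\theta+\eta^3p)+\tfrac12|p|^2+\tfrac12|r|^2+\eta^2\,p\cdot r.
\end{equation}
Note that $F\ge U(\theta+\eta^3p)+\frac14(|p|^2+|r|^2)$.  Consequently the sets
\[
D_i=\{z:F(z)<U(\sigma),\ \theta+\eta^3p\in\Omega_i\},\qquad i\in\{m,s\},
\]
are disjoint, bounded and open, with $x_i\in D_i$ and $F=U(\sigma)$ on
$\partial D_i$.  The next lemma will place most of the source in $D_m$ and most
of the sink in $D_s$.

\begin{lemma}[Descending cones]\label{lem:cones}
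Let $\eta$ be small, and let $z=z_\sigma+\mathsf X(q,\xi)$ with $q\ne0$ small
and $|\xi|\le|q|/4$.  Then $F(z)\le U(\sigma)-q^2/4$.  Moreover, $z\in D_m$ if
$q>0$ and $z\in D_s$ if $q<0$.
\end{lemma}

\begin{proof}
Near $z_\sigma$ we have $|F_{\eta'}-H|\le C\eta^2|z-z_\sigma|^2$ for all
$\eta'\in[0,\eta]$.  By \eqref{eq:normal},
$F_{\eta'}(z)\le U(\sigma)-q^2/4$ for all these $\eta'$.  In particular, the
segment from $\theta$ to $\theta+\eta^3p$ lies in $\{U<U(\sigma)\}$.  By
Lemma~\ref{lem:separate}, its endpoint $\theta$ is in $\Omega_m$ if $q>0$ and
in $\Omega_s$ if $q<0$.
\end{proof}

We need two facts about the dynamics.  For $R>0$ and $T\ge0$ set
\[
A_i=\overline{B(x_i,R\sqrt\eps)},\qquad A=A_m\cup A_s,\qquad
\rho_T=\inf\{t\ge T:Z_t\in A\}.
\]

\begin{lemma}[Return to the bottom of the well]\label{lem:return}
For every sufficiently small $\eta>0$ there are $R,\kappa,\eps_0>0$ such that,
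for $\eps<\eps_0$, $T\ge0$, compact $K$, and $i\in\{m,s\}$,
\begin{gather}
\sup_{z\in K}\E_z[\rho_T]\le C_{K,T}/\eps,\label{eq:return}\\
\Pbb_z\bigl(Z\text{ leaves }D_i\text{ during }[0,\rho_T]\bigr)
\le C_T\,e^{-\kappa(U(\sigma)-F(z))/\eps},\qquad z\in D_i.\label{eq:confine}
\end{gather}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lyapunov}.
\end{proof}

We now fix $\eta$ small enough for Lemmas~\ref{lem:cones}
and~\ref{lem:return}, together with the corresponding $R$ and $\kappa$.

\begin{lemma}[Accessibility and local mixing]\label{lem:mixing}
For small $\eps$,
\begin{equation}\label{eq:access}
\inf_{z\in A}\Pbb_z(Z_1\in S_\eps)>0,\qquad
\inf_{z\in A_s}\Pbb_z(Z_1\in S_\eps)\ge c\,\eps^{3d/2}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:mix}
\lim_{T\to\infty}\limsup_{\eps\downarrow0}\sup_{z\in A_m}
\bigl\|\Pbb_z(Z_T\in\cdot)-\Pbb_{x_m}(Z_T\in\cdot)\bigr\|=0.
\end{equation}
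\end{lemma}

\begin{proof}
See Appendix~\ref{app:girsanov}.
\end{proof}

Since the size of $u$ is not yet known, we measure errors against
\[
N=M+\Theta_\eps,\qquad\text{where }M=\sup_Au.
\]
Every power of $1/\eps$ is $o(N)$.  Note also that $u(x_s)=0$.

\begin{proposition}[Flatness of the mean transition time]\label{prop:flat}
For small $\eps$, $M$ is finite and $u$ is locally bounded.  In addition, for
$i\in\{m,s\}$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item on each fixed compact set, $u\le2N$ for small $\eps$;
\item $\sup_{A_i}|u-u(x_i)|=o(N)$;
\item $|u(z)-u(x_i)|\le o(N)+CN\,e^{-\kappa(U(\sigma)-F(z))/\eps}$, uniformly
in $z\in D_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each step applies the strong Markov property at a time $\rho_T$.  For small
$\eps$ we have $A_i\subset D_i$ and $S_\eps\subset D_s$, and for $z\in A_i$ the
bound in \eqref{eq:confine} is at most $C_Te^{-c/\eps}$.

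\emph{Step 1 (finiteness).}  Let $M_n=\sup_{z\in A}\E_z[\tau\wedge n]$, and let
$\alpha>0$ be the first infimum in \eqref{eq:access}.  If $Z_1\in S_\eps$, then
$\tau\le\rho_1$.  Otherwise we restart at $\rho_1$.  With \eqref{eq:return}
this gives $M_n\le C/\eps+(1-\alpha)M_n$.  Letting $n\to\infty$, we get
$M\le C/(\alpha\eps)<\infty$.  Local boundedness and (i) follow from
$u(z)\le\E_z[\rho_0]+M$.

\emph{Step 2 (the target well).}  Let $M_s=\sup_{A_s}u$.  Starting in $A_s$,
the process is in $A_s$ at time $\rho_1$ unless it has left $D_s$.  The
argument of Step~1 now yields
\[
M_s\le C/\eps+(1-c\eps^{3d/2})M_s+Ce^{-c/\eps}M.
\]
Hence $M_s=o(N)$, which is (ii) for $i=s$.  For $z\in D_s$,
\[
0\le u(z)\le\E_z[\rho_0]+M_s
+M\,\Pbb_z\bigl(Z\text{ leaves }D_s\text{ during }[0,\rho_0]\bigr),
\]
and Lemma~\ref{lem:return} gives (iii) for $i=s$.

\emph{Step 3 (the starting well).}  A path that stays in $D_m$ does not meet
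$S_\eps$.  Thus, for $z\in D_m$,
\begin{equation}\label{eq:restart}
-M\,\Pbb_z\bigl(Z\text{ leaves }D_m\text{ during }[0,\rho_T]\bigr)
\le u(z)-\E_z[u(Z_{\rho_T})]\le\E_z[\rho_T].
\end{equation}
We have $\E_z[u(Z_{\rho_T})]=\E_z[v(Z_T)]$, where $v(z)=\E_z[u(Z_{\rho_0})]$
takes values in $[0,M]$.  For fixed $T$, uniformly in $z\in A_m$, it follows
that
\[
|u(z)-u(x_m)|\le o(N)
+M\,\bigl\|\Pbb_z(Z_T\in\cdot)-\Pbb_{x_m}(Z_T\in\cdot)\bigr\|.
\]
Divide by $N$, let $\eps\downarrow0$ and then $T\to\infty$.  By \eqref{eq:mix},
this proves (ii) for $i=m$.  Finally take $T=0$ in \eqref{eq:restart}.  Unless
the path leaves $D_m$, we have $Z_{\rho_0}\in A_m$ and hence
$u(Z_{\rho_0})=u(x_m)+o(N)$.  Lemma~\ref{lem:return} now gives (iii) for $i=m$.
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:EK}]
Fix $k$ and let $\bar u=\min\{u,2N\}$.  By Proposition~\ref{prop:flat}(i),
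$\bar u=u$ on $\supp\chi\cup D_m\cup D_s$ for small $\eps$.

\emph{Step 1 (mass over flux).}  Divide \eqref{eq:poisson} by $J$, and apply
Proposition~\ref{prop:mass} on the left and Proposition~\ref{prop:flux} on the
right.  This gives
\[
\frac{I_k}{\sqrt{2\pi}}\,\Theta_\eps
=\int\bar u\,d\nu^+-\int\bar u\,d\nu^-+o(N).
\]

\emph{Step 2 (values at the source and the sink).}  Let $k\le q\le2k$ and
$|\xi|\le k/4$.  By Lemma~\ref{lem:cones}, the points
$z_\sigma+\sqrt\eps\,\mathsf X(\pm q,\xi)$ lie in $D_m$ and $D_s$,
respectively, and satisfy $F\le U(\sigma)-\eps k^2/4$.  We use
Proposition~\ref{prop:flat}(iii) at these points and $0\le\bar u\le2N$ at all
others.  Step~1 then gives, with $C$ independent of $k$,
\[
\limsup_{\eps\downarrow0}\frac{|u(x_m)-\Theta_\eps|}{N}
\le\Bigl|1-\frac{I_k}{\sqrt{2\pi}}\Bigr|+Ce^{-\kappa k^2/4}
+C\,\Pbb\bigl(|\boldsymbol\xi|>k/4\bigr).
\]
The left side does not depend on $k$.  Letting $k\to\infty$, we obtain
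$u(x_m)=\Theta_\eps+o(N)$.

\emph{Step 3 (size of $N$).}  By Proposition~\ref{prop:flat}(ii),
$M=u(x_m)+o(N)$.  Therefore $N=2\Theta_\eps+o(N)$, so $N=O(\Theta_\eps)$ and
$u(x_m)=[1+o(1)]\,\Theta_\eps$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the Eyring--Kramers law for \eqref{eq:sde} from a single
integration by parts.  The prefactor is determined by the two Gaussian
integrals in Propositions~\ref{prop:flux} and~\ref{prop:mass}.  All the
probabilistic estimates are rough ones, since polynomial losses in $\eps$ are
harmless on an exponential time scale.

The proof also shows that $\E_z[\tau]=[1+o(1)]\,\Theta_\eps$ uniformly on
compact subsets of $\{z:H(z)<U(\sigma),\ \theta\in\Omega_m\}$.  Indeed, such a
set lies in $D_m$ once $\eta$ is small, and Proposition~\ref{prop:flat}(iii)
applies.

\appendix

\section{Lyapunov Estimates}\label{app:lyapunov}

\begin{proof}[Proof of Lemma~\ref{lem:return}]
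We abbreviate $g=\nabla U(\theta)$ and $\varrho=\dist(z,\calC)$.

\emph{Step 1 (drift at infinity).}  Let $\bar H=1+H$ and
$G=\bar H^2+\theta\cdot p+2p\cdot r+C$.  Since $|z|^2\le C\bar H$, the constant
can be chosen so that $G\ge0$.  We compute
\[
\calL G=-2\bar H|r|^2+2\eps\bigl(d\bar H+|r|^2\bigr)-|p|^2-\theta\cdot g
+r\cdot(\theta+2r-2p-2g).
\]
By Young's inequality and \eqref{eq:G2}, the last term is at most
\[
\bar H|r|^2+C+\frac{2|g|^2}{1+U}\le\bar H|r|^2+\tfrac12\,\theta\cdot g+C.
\]
By \eqref{eq:G1}, $\theta\cdot g\ge c_0U-C$.  Hence $\calL G\le C-c\bar H$ for
small $\eps$.  There are therefore a compact set $K_0$ and $C_1>0$, both
independent of $\eps$, such that
\begin{equation}\label{eq:LG}
\calL G\le-1+C_1\one_{K_0}.
\end{equation}

\emph{Step 2 (strict dissipation on a compact set).}  Choose $h\ge U(\sigma)$
with $F_\eta\le h$ on $K_0$ for all $\eta\le\frac12$.  Choose a compact set
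$K_1$ containing $\{F_\eta\le h+2\}$ for all $\eta\le\frac12$.  Put
$\tilde g=\nabla U(\theta+\eta^3p)$ and
$\mathcal E=|r|^2+\eta^2|p|^2+\eta^3|g|^2$.  From \eqref{eq:F},
\[
\calL F=d\eps-\mathcal E+(\tilde g-g)\cdot\bigl(p+\eta^3(r-g)\bigr)
+\eta^3g\cdot r+\eta^2r\cdot(r-g-p).
\]
On $K_1$ we have $|\tilde g-g|\le C\eta^3|p|$ with $C$ independent of $\eta$.
Also $|r|$, $\eta|p|$ and $\eta^{3/2}|g|$ are at most $\mathcal E^{1/2}$.  The
last three terms are thus bounded by $C\sqrt\eta\,\mathcal E$, which is at most
$\mathcal E/2$ for small $\eta$.  Fix such an $\eta>0$.  The critical points
are non-degenerate, so $\mathcal E\ge4c_1\varrho^2$ on $K_1$ for some $c_1>0$.
Therefore
\begin{equation}\label{eq:LF}
\calL F\le d\eps-2c_1\varrho^2\qquad\text{on }K_1.
\end{equation}
Define $R$ by $c_1R^2=d+C_1$, and let $\kappa=c_1/2$.

\emph{Step 3 (proof of \eqref{eq:confine}).}  Since
$|\nabla_rF|^2=|r+\eta^2p|^2\le2\varrho^2$, on $K_1\supset D_i$ we have
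\[
\calL e^{\kappa F/\eps}
=\frac\kappa\eps\bigl(\calL F+\kappa|\nabla_rF|^2\bigr)e^{\kappa F/\eps}
\le\kappa\Bigl(d-\frac{c_1\varrho^2}{\eps}\Bigr)e^{\kappa F/\eps}.
\]
Let $\varsigma$ be the exit time from
$D_i'=D_i\setminus\overline{B(z_\sigma,R\sqrt\eps)}$.  The only points of
$\calC$ in $\overline{D_i}$ are $x_i$ and $z_\sigma$.  For small $\eps$ we thus
have $\varrho\ge R\sqrt\eps$ on $D_i'\setminus A$, and the right side above is
negative there.  It follows that
\[
\exp\bigl(\kappa F(Z_t)/\eps-\kappa d\,(t\wedge T)\bigr),
\]
stopped at $\varsigma\wedge\rho_T$, is a positive supermartingale.  On
$\{\varsigma<\infty\}$ we have $F(Z_\varsigma)\ge U(\sigma)-C\eps$, because
$F=U(\sigma)$ on $\partial D_i$ and $F=U(\sigma)+O(|z-z_\sigma|^2)$ near
$z_\sigma$.  The maximal inequality gives \eqref{eq:confine}.

\emph{Step 4 (escape from unstable equilibria).}  The function
$\varphi(q)=\sqrt{1+q^2}$ satisfies $|\varphi'|,|\varphi''|\le1$ and
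\[
\varphi''(q)+q\varphi'(q)=\frac{1+q^2+q^4}{(1+q^2)^{3/2}}\ge\frac34.
\]
Choose $b>0$ so that the balls $B(w,3b)$, $w\in\calC$, are disjoint.  Take
$\chi_w\in C_c^\infty(B(w,2b);[0,1])$ equal to one on $B(w,b)$, and set
\[
\psi=\eps\sum_{w\in\calC'}\chi_w\,\varphi\bigl(\ell_w^+/\sqrt\eps\bigr),
\qquad O=\bigcup_{w\in\calC'}B(w,b).
\]
Then $0\le\psi\le C\sqrt\eps$ and, for some $c_2>0$,
\[
\calL\psi\ge c_2\eps\one_O-C\sqrt\eps\,\varrho^2.
\]
On $O$ this is Lemma~\ref{lem:oneD}.  On $\supp\psi\setminus O$ it holds
because $\varrho\ge b$ and $|\calL\psi|\le C\sqrt\eps$.

Let $\tilde F=F-c_2^{-1}(d+C_1)\psi$.  For small $\eps$ we have
$F-1\le\tilde F\le F$ and, by \eqref{eq:LF},
\[
\calL\tilde F\le d\eps-c_1\varrho^2-(d+C_1)\eps\one_O\qquad\text{on }K_1.
\]
A point outside $A$ either lies in $O$ or satisfies $\varrho\ge R\sqrt\eps$.
Hence
\begin{equation}\label{eq:LFtilde}
\calL\tilde F\le-C_1\eps\ \text{ on }K_1\setminus A,\qquad
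\calL\tilde F\le d\eps\ \text{ on }K_1.
\end{equation}

\emph{Step 5 (proof of \eqref{eq:return}).}  Let $\Phi$ be smooth, concave and
non-decreasing, equal to the identity on $(-\infty,h]$ and constant on
$[h+1,\infty)$.  Define
\[
V=G+\eps^{-1}\bigl(1+\Phi(\tilde F)\bigr)\ge0.
\]
By concavity, $\calL V\le\calL G+\eps^{-1}\Phi'(\tilde F)\,\calL\tilde F$.  The
factor $\Phi'(\tilde F)$ lies in $[0,1]$, equals one on $K_0$, and vanishes
outside $K_1$.  So \eqref{eq:LG} and \eqref{eq:LFtilde} give
\[
\calL V\le-1+(d+C_1)\one_A\qquad\text{on }\R^{3d}.
\]
The time spent in $A$ before $\rho_T$ is at most $T$.  It\^o's formula, with
localization and monotone convergence, yields
$\E_z[\rho_T]\le V(z)+(d+C_1)T$.  Since $V\le G+C/\eps$, this proves
\eqref{eq:return}.
\end{proof}

\section{Comparison with an Ornstein--Uhlenbeck Process}\label{app:girsanov}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
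Fix $i\in\{m,s\}$ and $T\ge1$.

\emph{Step 1 (shear).}  Let $g(\theta)=\nabla U(\theta)-H_i(\theta-i)$ and
$\Psi(z)=(\theta-i,\,p,\,r-g(\theta))$.  The map $\Psi$ is a diffeomorphism of
$\R^{3d}$ with $\Psi(x_i)=0$ and $D\Psi(x_i)=I$.  The process
$Y=\eps^{-1/2}\Psi(Z)$ starts at $y=\eps^{-1/2}\Psi(z)$ and solves
\begin{equation}\label{eq:Y}
dY_t=\mathsf AY_t\,dt+\mathsf G\bigl(dB_t+\beta(Y_t)\,dt\bigr),\qquad
\mathsf A=\begin{pmatrix}0&I&0\\-H_i&0&I\\0&-I&-I\end{pmatrix},\quad
\mathsf G=\begin{pmatrix}0\\0\\ \sqrt2\,I\end{pmatrix},
\end{equation}
where $\beta=-(2\eps)^{-1/2}\bigl(g(\theta)+Dg(\theta)p\bigr)$.  As $g$
vanishes to second order at $i$,
\begin{equation}\label{eq:beta}
|\beta(x)|\le C\sqrt\eps\,|x|^2\qquad\text{for }|x|\le\eps^{-1/2}.
\end{equation}

\emph{Step 2 (the linear process).}  Under $\Qbb_y$, let $Y$ solve
\eqref{eq:Y} with $\beta$ replaced by zero.  Then $Y_T$ is Gaussian with mean
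$e^{T\mathsf A}y$ and covariance
\[
\Sigma_T=\int_0^Te^{t\mathsf A}\mathsf G\mathsf G^\top e^{t\mathsf A^\top}\,dt
\ge\Sigma_1.
\]
The block matrix $[\mathsf G,\mathsf A\mathsf G,\mathsf A^2\mathsf G]$ is
anti-triangular with invertible anti-diagonal blocks, so $\Sigma_1>0$ by
Kalman's criterion.  The eigenvalues of $\mathsf A$ are the roots of
$x^3+x^2+(1+\lambda)x+\lambda$, where $\lambda>0$ ranges over the eigenvalues
of $H_i$.  The coefficients are positive and $1+\lambda>\lambda$, so the
Routh--Hurwitz criterion gives $e^{T\mathsf A}\to0$ as $T\to\infty$.  Finally,
by Gr\"onwall's inequality, $Y^*=\sup_{t\le T}|Y_t|$ is at most
$C_T(|y|+\sup_{t\le T}|B_t|)$.  It therefore has a Gaussian tail, uniformly for
$y$ in a bounded set.

\emph{Step 3 (change of measure).}  Let $n,a,b>0$ satisfy
$T\sup_{|x|\le n}|\beta(x)|^2\le b\le a$.  Under $\Qbb_y$ put
\[
\mathcal M_t=\int_0^t\one_{\{|Y_{t'}|\le n\}}\,\beta(Y_{t'})\cdot dB_{t'},
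\qquad
\mathcal D=\exp\bigl(\mathcal M_T-\tfrac12\langle\mathcal M\rangle_T\bigr).
\]
By Girsanov's theorem, under $\mathcal D\,d\Qbb_y$ the process $Y$ solves
\eqref{eq:Y} until $|Y|$ reaches $n$.  By uniqueness, its law agrees on
$\{Y^*<n\}$ with the law of $Y$ under $\Pbb_z$.  Since
$\langle\mathcal M\rangle_T\le b\le a$, we have $\mathcal D\ge e^{-a}$ unless
$\mathcal M_T<-a/2$.  By the exponential martingale inequality, that event has
probability at most $e^{-a^2/(8b)}$.  For every Borel set $\Gamma$ we conclude
that
\begin{equation}\label{eq:girsanov}
\Pbb_z(Y_T\in\Gamma)\ge e^{-a}
\Bigl(\Qbb_y(Y_T\in\Gamma)-\Qbb_y(Y^*\ge n)-e^{-a^2/(8b)}\Bigr).
\end{equation}

\emph{Step 4 (consequences).}  First fix $\eps$, and take $i=s$, $T=1$ and
$\Gamma=\eps^{-1/2}\Psi(S_\eps)$.  As $z$ ranges over $A$, the point $y$ ranges
over a compact set, on which $\Qbb_y(Y_1\in\Gamma)$ has a positive lower bound.
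Choosing $n$ large and then $a$ large in \eqref{eq:girsanov} proves the first
part of \eqref{eq:access}.

Next let $z\in A_i$, so that $|y|\le2R$ for small $\eps$.  By \eqref{eq:beta}
we may take $n=\eps^{-1/8}$, $b=C_T\eps^{1/2}$ and $a=\eps^{1/8}$.  Then
\eqref{eq:girsanov} gives
\begin{equation}\label{eq:compare}
\Pbb_z(Y_T\in\Gamma)\ge e^{-\eps^{1/8}}\,\Qbb_y(Y_T\in\Gamma)
-C_T\exp\bigl(-c_T\,\eps^{-1/4}\bigr).
\end{equation}
For $i=s$ and $T=1$, the set $\Gamma=\eps^{-1/2}\Psi(S_\eps)$ contains
$B(0,c\sqrt\eps)$, so $\Qbb_y(Y_1\in\Gamma)\ge c\eps^{3d/2}$.  This proves the
second part of \eqref{eq:access}.

For $i=m$, apply \eqref{eq:compare} to an arbitrary $\Gamma$ and to its
complement.  It shows that the laws of $Y_T$ under $\Pbb_z$ and $\Qbb_y$ differ
by $o(1)$ in total variation, uniformly in $z\in A_m$.  The laws of $Y_T$ under
$\Qbb_y$ and $\Qbb_0$ are Gaussian with the same covariance
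$\Sigma_T\ge\Sigma_1$, so they differ by at most
$|\Sigma_1^{-1/2}e^{T\mathsf A}y|$.  This tends to zero as $T\to\infty$,
uniformly in $|y|\le2R$, and \eqref{eq:mix} follows.
\end{proof}

\end{document}
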